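\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\sal}{\bar S_0}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ecvx}{\mathcal{E}^{\mathrm{cvx}}}
\newcommand{\Equad}{\mathcal{E}^{\mathrm{quad}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
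\DeclareMathOperator*{\argmin}{arg\,min}

\title{Exact Minimax Bounds and a Square-Root Law\\
for Fine-Tuning with Unknown Siblings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Merge-aware fine-tuning prepares a model to be added to siblings that it
has never seen. We ask how well any such procedure can do if $N$ tasks
from the same population can be trained jointly within distance $R$ of
the base model. For independent convex tasks with curvature at most $c$,
we turn any joint trainer into a single-task procedure whose $K$-fold
merge matches the joint trainer's expected loss up to
$\frac{cR^2}{2}\frac{K(K-1)}{N(N-K)}$. The bound is dimension-free, has
no first-order term, and is asymptotically sharp, constant included, for
$K=o(N)$. When joint training solves every task, we determine the minimax
excess loss exactly for all $2\le K\le N$, together with an optimal merging
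weight. It has a threshold at $K\asymp\sqrt N$: well beyond it, no
separately trained task vectors improve in the worst case on a single
task-independent model, whether they are summed or merged by a bounded
coordinatewise operator. For quadratic losses the threshold is
$K\asymp N$, and a penalty in the population's mean curvature, with
coefficient $K-1$, is the best of all sibling-blind ways to train for
task arithmetic.
\end{abstract}

\section{Introduction}\label{sec:intro}

Task arithmetic builds a model for $K$ tasks by adding $K$ separately
trained \emph{task vectors} to a shared base model \cite{ilharco}. Its
appeal is that nobody who trains one task needs to know the others. Its
weakness is that the vectors interfere. Interference can be treated at
merge time, by reweighting or sparsifying the vectors
\cite{matena,ties,dare}, or during training, by regularizing each run
\cite{porrello25,porrello26,liu}.

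Moayedikia \cite{source} studies the second remedy when the sibling tasks
are unknown. Each run is penalized, with coefficient $\mu$, for its
displacement from the base $\theta_0$ in the metric of a base statistic
$\sal$, and all task Hessians are assumed to be at most $c\sal$. If every
run converges and lowers its loss by at most $\Delta$, the excess loss of
the unit-weight merge is at most
\begin{equation}\label{eq:old}
2\Delta(K-1)+\frac{c\Delta}{\mu}(K-1)^2
\end{equation}
plus a cubic remainder \cite[Proposition~5.4]{source}. That paper leaves
the first term uncontrolled, and leaves open whether curvature is the
right metric for the penalty. Both issues are instances of a question
about all training procedures at once. \emph{Suppose that $N$ tasks from
a population can be trained jointly within a given displacement budget.
How many can be trained without seeing one another and then added?}

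We answer this for independent convex tasks. The procedure is to train
each task jointly with $N-1$ random \emph{stand-ins} for its siblings and
to average over the stand-ins. Write $R$ for the budget and
$U=cR^2/(2N)$. The sum of $K$ such task vectors is within
$U\,K(K-1)/(N-K)$ of the loss of joint training
(Theorem~\ref{thm:transfer}), and for $K=o(N)$ no procedure improves the
leading constant (Theorem~\ref{thm:sharp}). If joint training solves all
$N$ tasks, a task-independent model already has excess loss at most $U$,
so the relevant quantity is the fraction of $U$ that remains after
merging. We compute its minimax value exactly (Theorem~\ref{thm:exact}).
It tends to
\[
\left(\frac{\sqrt{1+4x}-1}{\sqrt{1+4x}+1}\right)^{2}
\ \text{ for convex losses, }\frac K{\sqrt N}\to x,
\qquad
\frac{2x}{(1+\sqrt{2x})^2}
\ \text{ for quadratic losses, }\frac KN\to x .
\]
Thus the quadratic model, which underlies much of the theory of merging,
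can overstate the number of composable tasks by a factor of order
$\sqrt N$. The lower bounds extend to the usual coordinatewise merging
operators (Proposition~\ref{prop:operators}). Finally, a shared pool of
$9N$ stand-in tasks can replace knowledge of the population
(Theorem~\ref{thm:pool}), and for quadratic losses the optimal procedure
is a curvature penalty with an explicit metric, centre and coefficient
(Proposition~\ref{prop:penalty}).

The main tool, the Hoeffding decomposition, is classical. What we add is
its use as a training rule, a comparison inequality that removes the
first-order term, and lower bounds that match exactly. The results are
theoretical, and we report no experiments.

Section~\ref{sec:setting} gives the model, Section~\ref{sec:transfer} the
general bound and Section~\ref{sec:exact} the exact values.
Section~\ref{sec:training} concerns training procedures and
Section~\ref{sec:related} earlier work. The appendix contains the proofs.

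\paragraph{Notation.} We fix $\sal\succ0$ and write
$\norm x^2=x^\top\sal x$. Inner products and distances refer to this
norm. We write $[K]=\{1,\dots,K\}$, $t_+=\max(t,0)$, and $\theta[i]$ for
a coordinate of $\theta$.

\section{Setting and Assumptions}\label{sec:setting}

A task is identified with its loss $\loss:\R^d\to\R$. The tasks
$\loss_1,\loss_2,\dots$ are drawn independently from a population $P$.

\begin{assumption}[Convexity and curvature domination]\label{ass:smooth}
Almost surely $\loss_1$ is convex and differentiable, and its gradient is
$c$-Lipschitz in the geometry of $\norm\cdot$. Moreover
$\E|\loss_1(\theta_0)|+\E\norm{\nabla\loss_1(\theta_0)}^2<\infty$.
\end{assumption}

For twice differentiable losses this reads
$0\preceq\nabla^2\loss_k\preceq c\sal$, which is
\cite[Assumption~5]{source} on all of $\R^d$ together with convexity. It
covers linearized fine-tuning \cite{ortiz} with bounded features under
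the squared, squared hinge or cross-entropy loss.

\begin{assumption}[Joint training within a budget]\label{ass:joint}
For some $N\ge2$ there is a measurable map $A$ from $N$ tasks to $\R^d$,
symmetric in its arguments, with
$\E\norm{A(\loss_1,\dots,\loss_N)-\theta_0}^2\le R^2$.
\end{assumption}

We call $A$ the \emph{joint trainer} and put
\[
J_N=\E\,\loss_1\bigl(A(\loss_1,\dots,\loss_N)\bigr),
\qquad U=\frac{cR^2}{2N}.
\]
The trainer need not converge or minimize anything. Symmetry costs
nothing, since averaging a trainer over input orders and random seeds
increases neither its mean loss nor its budget. When each task needs a
fixed displacement in a direction of its own, $R^2$ is proportional to
$N$ and $U$ is a constant. The last assumption is used only where stated.

\begin{assumption}[Compatibility]\label{ass:compat}
Almost surely $A(\loss_1,\dots,\loss_N)$ minimizes each of
$\loss_1,\dots,\loss_N$.
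\end{assumption}

\begin{definition}[Blind scheme]\label{def:blind}
A \emph{blind scheme} consists of a point $b\in\R^d$ and
square-integrable maps $T_1,\dots,T_K$ from one task to $\R^d$. Its
merged model and its risk are
\[
\hat\theta=b+\sum_{k=1}^K T_k(\loss_k),
\qquad
\risk=\frac1K\sum_{k=1}^K\E\,\loss_k(\hat\theta).
\]
\end{definition}

A scheme may depend on $P$, $A$ and $K$. The definition therefore
includes every choice of regularizer, optimizer, proxy data, re-centred
base and fixed merging weights. By Jensen's inequality, private or shared
randomness cannot lower the optimal risk.

\section{The Transfer Bound}\label{sec:transfer}

Let $Z_1,Z_2,\dots$ be further independent draws from $P$.
\emph{Stand-in training} produces a centre, experts and task vectors
\begin{equation}\label{eq:standin}
b=\E\,A(Z_1,\dots,Z_N),\qquad
\theta_k=\E\bigl[A(\loss_k,Z_2,\dots,Z_N)\mid\loss_k\bigr],\qquad
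\tau_k=\theta_k-b .
\end{equation}
None of them depends on $K$. The merge with weight $\lambda$ is
$\theta(\lambda)=b+\lambda\sum_{k\le K}\tau_k$.

\begin{theorem}[Transfer from joint to blind training]\label{thm:transfer}
Let Assumptions~\ref{ass:smooth}--\ref{ass:joint} hold, and let
$1\le K<N$ and $k\in[K]$.
\begin{itemize}
\item[(a)] $\displaystyle
\E\,\loss_k(\theta(1))\le J_N+U\,\frac{K(K-1)}{N-K}$.
\item[(b)] If the losses are quadratic, then $\displaystyle
\E\,\loss_k(\theta(1))\le J_N+U\,\frac{2(K-1)}{N-K}$.
\item[(c)] Under Assumption~\ref{ass:compat}, each $\theta_j$ minimizes
$\loss_j$, and
\[
\E\max_{j\in[K]}\bigl[\loss_j(\theta(1))-\loss_j(\theta_j)\bigr]
\le U\,\frac{K(K-1)}{N-1}.
\]
\end{itemize}
\end{theorem}

\noindent See Appendix~\ref{app:transfer}. A collection is called
$\varepsilon$-composable in \cite{source} when the maximum in (c) is at
most $\varepsilon$. For bounded $U$ and $K=o(\sqrt N)$, part (c) gives
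this property with probability tending to one, for every fixed
$\varepsilon>0$ and at no cost in any expert's own loss.

\begin{remark}[Comparison with bounds on the size of task vectors]
One has $\E\norm{\tau_k}^2\le R^2/N$. In the compatible case the triangle
inequality used in \cite{source} turns this into an expected excess loss
of $(K-1)^2U$, and independence improves that to $(K-1)U$. For $K\ge2$
neither is better than the bound $U$ for the centre $b$ alone.
Theorem~\ref{thm:transfer} gains a further factor of about $K/N$ by
estimating a different quantity: the part of the joint solution that
depends on two or more of the $K$ tasks at once.
\end{remark}

\begin{remark}[The first-order term]
Let $A$ minimize
$\sum_{k\le N}\loss_k(\theta)+\frac\mu2\norm{\theta-\theta_0}^2$, and let
$\Delta_N=\E\loss_1(\theta_0)-J_N$ be its descent per task. Comparison
with $\theta_0$ shows that we may take $R^2=2N\Delta_N/\mu$. The error in
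(a) is then
\[
\frac{c\Delta_N}{\mu}\cdot\frac{K(K-1)}{N-K}.
\]
Unlike \eqref{eq:old}, it has no first-order term, although the experts
need not be stationary for their losses. The two statements have
different scopes: \eqref{eq:old} holds for arbitrary siblings and is
relative to the single-task experts, whereas (a) holds in expectation and
is relative to joint training.
\end{remark}

\begin{theorem}[The constant is sharp]\label{thm:sharp}
Let $2\le K<N$ and $\xi=\sqrt{(K-1)/(N-1)}$. With the supremum over all
$(d,P,A)$ that satisfy Assumptions~\ref{ass:smooth}--\ref{ass:joint} for
given $c,R>0$,
\[
\sup_{d,P,A}\ \inf_{\text{blind schemes}}(\risk-J_N)
\ \ge\ U\,\frac{K(K-1)}{N-1}\cdot\frac{1-2\xi}{1+2\xi}.
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:sharp}. The ratio to the
error in Theorem~\ref{thm:transfer}(a) is $1-O(\sqrt{K/N})$.

\section{Characterization in the Compatible Regime}\label{sec:exact}

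Under Assumption~\ref{ass:compat} we have $J_N=\E\min\loss_1$, so
$\risk-J_N$ is the mean excess of the merged model over perfect experts.
Let $\Ecvx(K,N)$ be the sup--inf of Theorem~\ref{thm:sharp} restricted to
instances that also satisfy Assumption~\ref{ass:compat}. Let
$\Equad(K,N)$ be its further restriction to quadratic losses.

Let $\beta$ be the piecewise linear function with $\beta(j)=\binom j2$ at
the integers $j\ge0$. For $y\in[0,K-1]$ put
\begin{equation}\label{eq:pq}
p(y)=\frac{(K-1-y)^2}{K(K-1)},\qquad
q(y)=\frac{y^2}{K-1}+\frac{\beta(y)^2}{\binom{K-1}2},
\end{equation}
omitting the last term when $K=2$.

\begin{theorem}[Exact minimax excess loss]\label{thm:exact}
For all $2\le K\le N$,
\begin{align}
\Ecvx(K,N)&=U\min_{0\le y\le K-1}
\max\Bigl\{p(y),\ \frac{2q(y)}{N-1}\Bigr\},\label{eq:cvx}\\
\Equad(K,N)&=U\,\frac{2(K-1)}{\bigl(\sqrt{2K}+\sqrt{N-1}\bigr)^2}.
\label{eq:quad}
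\end{align}
In each class, stand-in training with weight $\lambda=(1+y^\star)/K$ has
excess loss at most the stated value on every instance. Here $y^\star$ is
the minimizer in \eqref{eq:cvx} for convex losses, and
$y^\star=(K-1)\sqrt{N-1}/(\sqrt{2K}+\sqrt{N-1})$ for quadratic losses.
\end{theorem}

\begin{corollary}[Square-root law]\label{cor:law}
Let $N\to\infty$ with $2\le K\le N$.
\begin{itemize}
\item[(a)] If $K/\sqrt N\to x\in[0,\infty]$, then
$\Ecvx/U\to\bigl(\frac{\sqrt{1+4x}-1}{\sqrt{1+4x}+1}\bigr)^2$, read as
$1$ at $x=\infty$.
\item[(b)] If $K/N\to x\in[0,1]$, then $\Equad/U\to2x/(1+\sqrt{2x})^2$.
\end{itemize}
\end{corollary}

\noindent Both are proved in
Appendices~\ref{app:upper}--\ref{app:lower}. For $\sqrt N\ll K\ll N$,
blind training removes almost all of $U$ for quadratic losses and, in the
worst case, almost none of it for convex losses.

\begin{remark}[Where the square root comes from]
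In the extremal instance every pair of tasks needs a correction of its
own, which neither task can supply without knowing the other. Joint
training pays for $\binom N2$ corrections, and a merge of $K$ tasks omits
$\binom K2$ of them. A quadratic task is hurt only by the $K-1$ omissions
that involve it. A convex task can be hurt by all of them, including
those between two of its siblings. This accounts for the $\beta$ term in
\eqref{eq:pq}.
\end{remark}

A better coordinatewise operator does not supply the missing corrections.
Take $\sal=I$ and $\Lambda\ge1$. Call a merged model $\hat\theta$
\emph{$\Lambda$-dominated} if there are $b,T_1,\dots,T_K$ as in
Definition~\ref{def:blind} with $\norm{b-\theta_0}^2\le\Lambda R^2$ and
$\E\norm{T_k(\loss_k)}^2\le\Lambda R^2$ such that
\[
|\hat\theta[i]-b[i]|\le\Lambda\sum_{k=1}^K|T_k(\loss_k)[i]|
\qquad\text{for every coordinate }i .
\]
Otherwise $\hat\theta$ may be random and may depend on all $K$ losses.
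This covers diagonal Fisher averaging \cite{matena}, TIES \cite{ties},
DARE at a fixed drop rate \cite{dare}, and bounded layerwise or
coordinatewise weights fitted on the data of all tasks.

\begin{proposition}[Coordinatewise operators]\label{prop:operators}
For every $\Lambda$ that does not depend on $d$, the lower bounds of
Theorems~\ref{thm:sharp} and~\ref{thm:exact} hold with the infimum taken
over $\Lambda$-dominated merges.
\end{proposition}

\noindent See Appendix~\ref{app:sharp}. The exact constants are
approached as $d\to\infty$. For sums, the square-root threshold already
appears in dimension $2N$ with a standard loss.

\begin{example}[Squared hinge losses]\label{ex:hinge}
Let $d=2N$, $\theta_0=0$ and $\sal=I$. Draw $i$ uniformly from $[d]$ and
let
\[
\loss(\theta)=(1-\theta[i])_+^2+\sum_{j=1}^d(\theta[j]-1)_+^2
+\frac1d\Bigl(\sum_{j=1}^d\theta[j]-N\Bigr)_+^2 .
\]
Any $N$ tasks are solved by the indicator of their indices, so $c=4$,
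$R^2=N$ and $U=2$. For $2\le K\le N$, every blind scheme has
$\risk\ge\frac1{128}\min\{1,\frac{K(K-1)}{4N}\}$
(Appendix~\ref{app:examples}).
\end{example}

\section{Merge-Aware Training Procedures}\label{sec:training}

Definition \eqref{eq:standin} refers to the population. A finite sample
from it is enough. Let all trainers share a pool $Z_1,\dots,Z_M$ drawn
from $P$ independently of the tasks to be merged. Let $b$ be the average
of $A$ over the $N$-subsets of the pool, let $\theta_k$ be the average of
$A(\loss_k,\cdot)$ over its $(N-1)$-subsets, and let
$\hat\theta=b+\sum_k(\theta_k-b)$.

\begin{theorem}[A pool of linear size suffices]\label{thm:pool}
Under Assumptions~\ref{ass:smooth}--\ref{ass:joint}, if $2\le K\le N/5$
and $M\ge9N$, then for each $k\in[K]$
\[
\E\,\loss_k(\hat\theta)\le
J_N+\frac{(1+K/M)^2}{1-N/M}\;U\,\frac{K(K-1)}{N-K},
\]
and the leading fraction is less than $1.2$. Estimating each of the $K+1$
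averages from $\ell$ independently sampled subsets adds at most
$cR^2K^2/(2\ell)$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:pool}. Thus $\ell=N^2$ runs
per expert keep the optimal order in every dimension. For quadratic
losses one penalized run per expert is enough, and it is optimal for each
population separately.

\begin{proposition}[The optimal penalty]\label{prop:penalty}
Let Assumption~\ref{ass:smooth} hold, let the losses be quadratic with
Hessians $H_k$, and let $\bar H=\E H_1\succ0$ and $K\ge2$. Put
\[
\theta_k(b)=\argmin_\theta\Bigl\{\loss_k(\theta)
+\frac{K-1}2(\theta-b)^\top\bar H(\theta-b)\Bigr\}.
\]
There is a unique $b^\star$ with $b^\star=\E\,\theta_1(b^\star)$, and
$b^\star+\sum_k(\theta_k(b^\star)-b^\star)$ has the smallest risk of all
blind schemes.
\end{proposition}

\noindent See Appendix~\ref{app:penalty}. This one scheme inherits the
bounds of Theorem~\ref{thm:transfer}(b) and \eqref{eq:quad} for all
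admissible $N$ and $A$, without running a joint trainer. Its advantage
over an isotropic penalty, a comparison left open in
\cite[Remark~5.6]{source}, can be arbitrarily large.

\begin{example}[Mean curvature against isotropy]\label{ex:iso}
Let $\sal=I$ and $\loss(\theta)=\frac14(\theta[0]+\theta[i]-\epsilon)^2$,
where $i$ is uniform on $[n]$ and $\epsilon$ is an independent uniform
sign. The scheme of Proposition~\ref{prop:penalty}, on the range of
$\bar H$, has risk at most $(K-1)/(4n)$. An isotropic penalty has risk at
least $\frac{K-1}{4(K+3)}\ge\frac1{20}$, for any base point, any strength
and any fixed merging weights (Appendix~\ref{app:examples}).
\end{example}

\section{Related Work}\label{sec:related}

The closest work is \cite{source}, from which we take composability, the
domination assumption, the displacement budget and the goal of training
for unknown siblings. Curvature penalties for composition were developed
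by Porrello et al.\ \cite{porrello25,porrello26}. Liu et al.\ \cite{liu}
replace sibling data by a proxy distribution and, for linearized least
squares, bound pairwise interference through a Loewner comparison with
the proxy's curvature. Other methods adapt experts on auxiliary data
\cite{ramesh} or simulate the merge during training \cite{smat}, and
stand-in training is related to both in spirit. These papers study
particular procedures. To our knowledge, the optimum over all
sibling-blind procedures has not been determined before, for either
convex or quadratic losses.

On the merging side, Wang et al.\ \cite{wang} explain saturation in the
number of experts through Gaussian and quadratic models of given experts.
Our lower bounds allow the experts to be trained in any way. HyperFix
\cite{hyperfix} learns nonlinear corrections to a linear merge from small
subsets of tasks. Such learned corrections, and operators that mix
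coordinates such as RegMean \cite{regmean}, lie outside
Proposition~\ref{prop:operators}.

The vectors \eqref{eq:standin} are the first-order terms of the Hoeffding
decomposition of $A$ \cite{hoeffding,efronstein}, that is, its H\'ajek
projection \cite{hajek}. The overlap estimate in Lemma~\ref{lem:compare}
is the argument behind the maximal correlation bound of Dembo, Kagan and
Shepp \cite{dks}. The damping of high-order terms by subsampling, used in
Theorem~\ref{thm:pool}, is familiar from bagging \cite{friedmanhall}. The
baseline $U$ corresponds to the no-dimensional Helly theorem of
Adiprasito et al.\ \cite{helly}: if every $N$ sets of a finite convex
family meet in a ball of radius $R$, some point is within $R/\sqrt N$ of
each. The proof of Theorem~\ref{thm:transfer}(c) shows that for $K$
independent random sets, a sum of vectors each depending on one set is
within $RK/N$ of their intersection in root mean square. Our lower bounds
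use the Boolean quadric polytope \cite{padberg} with a cardinality
constraint. Proposition~\ref{prop:penalty} is a short computation in the
style of Radner's team decision theory \cite{radner}. Its centre
minimizes the Moreau-envelope objective used in personalized federated
learning \cite{pfedme}, and we claim only the optimality statement, not
the form of the penalty.

\section{Conclusion}

A population that supports joint training of $N$ tasks supports blind
training and addition of about $\sqrt N$ convex tasks, or about $N$
quadratic ones, and in general no more. In the compatible regime, training
against stand-ins and merging with one scalar weight is exactly minimax
optimal.

The guarantees need convex losses, independent siblings, access to sample
tasks and a re-centred base. They make no claim about non-convex
networks. Except in Theorem~\ref{thm:transfer}(c), they concern the
expected loss of a task and not the worst task in the collection.
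Stand-in training is also expensive. We do not know whether a single
penalized run per task can reach the optimal rate for general convex
losses.

\appendix
\section{Proofs}

After an affine change of variables, $\theta_0=0$ and $\sal=I$. We use
the Hoeffding decomposition \cite{hoeffding,efronstein}: a
square-integrable function $Y$ of finitely many independent tasks is an
orthogonal sum $\sum_IY_I$, where $Y_I$ depends only on the tasks indexed
by $I$, and $\E[Y\mid(\loss_i)_{i\in B}]=\sum_{I\subseteq B}Y_I$.

For an $N$-set $S$ of indices write
$A_S=A((\loss_i)_{i\in S})=\sum_{I\subseteq S}f_I$. By symmetry, $f_I$
does not depend on $S$, and $\sigma_m^2=\E\norm{f_I}^2$ depends only on
$m=|I|$. In \eqref{eq:standin}, $b=f_\emptyset$ and $\tau_k=f_{\{k\}}$.
Since $\sum_m\binom Nm\sigma_m^2\le R^2$, real coefficients $w_I$ satisfy
\begin{equation}\label{eq:levels}
\E\Bigl\lVert\sum_Iw_If_I\Bigr\rVert^2
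\le R^2\max_{0\le m\le N}\binom Nm^{-1}\sum_{|I|=m}w_I^2 .
\end{equation}
We also use that, for integers $0\le j\le n$,
\begin{equation}\label{eq:binom}
\tbinom jm\big/\tbinom nm\quad\text{is non-increasing in }m\le n .
\end{equation}
For $|B|\le N$ put $\phi_B=\sum_{I\subseteq B}f_I$. This is the
conditional mean of $A_S$ given the tasks in $B$, for any $S\supseteq B$.
Under Assumption~\ref{ass:compat} it therefore lies in the closed convex
set $\argmin\loss_k$ for each $k\in B$. Any minimizer $\psi$ of $\loss_k$
satisfies
\begin{equation}\label{eq:descent}
\loss_k(\theta)-\min\loss_k\le\tfrac c2\norm{\theta-\psi}^2 .
\end{equation}
In particular, $b$ has expected excess loss at most
$\frac c2\sigma_1^2\le U$.

\subsection{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}

Write $QY=Y-\E[Y\mid\loss_1]$. This is an orthogonal projection in $L^2$.

\begin{lemma}[Comparison]\label{lem:compare}
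Let $S\ni1$ be a random $N$-subset of a finite index set, independent of
the tasks, and let $S'$ be an independent copy. Suppose that
$\rho=(\E|S\cap S'|-1)/(N-1)<1$. Let $\phi=\E_SA_S$, the average over $S$
only. Let $\theta$ be a square-integrable function of the tasks with
$\E[\theta-\phi\mid\loss_1]=0$, and put $g=\nabla\loss_1(\theta)$. Then
\begin{equation}\label{eq:compare}
\E\loss_1(\theta)-J_N
\le\E\ip{Qg}{\theta-\phi}-\frac{1-\rho}{2c}\E\norm{Qg}^2
\le\frac{c}{2(1-\rho)}\E\norm{\theta-\phi}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $G_S=\nabla\loss_1(A_S)$. The standard inequality for $c$-smooth
convex functions \cite[Theorem~2.1.5]{nesterov} gives
\[
\loss_1(\theta)\le\loss_1(A_S)+\ip g{\theta-A_S}
-\frac1{2c}\norm{g-G_S}^2 .
\]
The first term on the right has mean $J_N$. The second has mean
$\E\ip g{\theta-\phi}=\E\ip{Qg}{\theta-\phi}$.

For the third, apply the Hoeffding decomposition conditionally on
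$\loss_1$. Since $G_S$ is one fixed function of $\loss_1$ and,
symmetrically, of the other tasks in $S$, we get
$QG_S=\sum_{\emptyset\ne I\subseteq S\setminus\{1\}}h_I$. The $h_I$ are
orthogonal, do not depend on $S$, and have second moments
$\gamma_{|I|}$. Hence
$z^2:=\E\norm{QG_S}^2=\sum_{j\ge1}\binom{N-1}j\gamma_j$, while by
\eqref{eq:binom}
\[
\E\norm{\E_SQG_S}^2
=\sum_{j\ge1}\E\binom{|S\cap S'|-1}{j}\gamma_j\le\rho z^2 .
\]
Put $x^2=\E\norm{Qg}^2$. As $g$ does not depend on $S$, the
Cauchy--Schwarz inequality gives
\[
\E\norm{g-G_S}^2\ge\E\norm{Qg-QG_S}^2
\ge x^2-2\sqrt\rho\,xz+z^2\ge(1-\rho)x^2 .
\]
This proves the first inequality in \eqref{eq:compare}. The second
follows by completing the square.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
By symmetry take $k=1$. We have
$\phi_{[K]}-\theta(1)=\sum_{I\subseteq[K],\,|I|\ge2}f_I$. By
\eqref{eq:levels} and \eqref{eq:binom},
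\begin{equation}\label{eq:remainder}
\E\norm{\theta(1)-\phi_{[K]}}^2\le R^2\,\frac{K(K-1)}{N(N-1)}.
\end{equation}

(a) Let $S$ be the union of $[K]$ and a block chosen uniformly from
$\ell$ disjoint blocks of $N-K$ further indices. Lemma~\ref{lem:compare}
applies to $\theta(1)$ for $\ell\ge2$. The difference $\phi-\phi_{[K]}$
is an average of $\ell$ orthogonal terms, so its second moment is at most
$R^2/\ell$. Also $\E|S\cap S'|=K+(N-K)/\ell$. Letting $\ell\to\infty$, we
obtain \eqref{eq:compare} with $\phi=\phi_{[K]}$ and
$1-\rho=(N-K)/(N-1)$. Now use \eqref{eq:remainder}.

(b) Here $Qg=\sum_{j=2}^KH_1f_{\{j\}}$, and the $j$th summand depends
only on $(\loss_1,\loss_j)$. It is orthogonal to every $f_I$ with
$|I|\ge2$ except $f_{\{1,j\}}$. In the middle expression of
\eqref{eq:compare} we may therefore replace $\theta(1)-\phi_{[K]}$ by
$-\sum_{j=2}^Kf_{\{1,j\}}$, whose second moment is at most
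$(K-1)R^2/\binom N2$. Completing the square gives the claim.

(c) The expert $\theta_j=\phi_{\{j\}}$ minimizes $\loss_j$, and
$\phi_{[K]}$ minimizes all $K$ losses. Apply \eqref{eq:descent} with
$\psi=\phi_{[K]}$, and then \eqref{eq:remainder}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}: upper bounds}
\label{app:upper}

Fix $y\in[0,K-1]$, and put $t=y/(K-1)$ and $\lambda=(1+y)/K$. The weight
$\lambda$ attains the minimum in
\begin{equation}\label{eq:p}
\min_{s\in\R}\bigl\{(s-1)^2+(K-1)(s-t)^2\bigr\}
=\frac{K-1}K(1-t)^2=p(y).
\end{equation}
By symmetry it suffices to bound the excess loss of task $1$.

\emph{Convex losses.} Draw $Y\in\{\lfloor y\rfloor,\lceil y\rceil\}$ with
mean $y$. Let $B$ consist of $1$ and a uniform $Y$-subset of
$\{2,\dots,K\}$, and let $\pi_I=\Pr(I\subseteq B)$. Then
$\psi=\E_B\phi_B=\sum_I\pi_If_I$ minimizes $\loss_1$. We have
$\pi_\emptyset=\pi_{\{1\}}=1$ and, for distinct $j,l\in\{2,\dots,K\}$,
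\[
\pi_{\{j\}}=\pi_{\{1,j\}}=t,\qquad
\pi_{\{j,l\}}=\beta(y)\big/\tbinom{K-1}2 .
\]
The squared coefficients of $\theta(\lambda)-\psi$ thus sum to $0$,
$p(y)$ and $q(y)$ over sets of size $0$, $1$ and $2$ respectively. Over
sets of size $m\ge2$ they sum to $\E\binom{|B\cap B'|}m$, with $B'$ an
independent copy of $B$. By \eqref{eq:binom} this is at most
$q(y)\binom Nm/\binom N2$. Now \eqref{eq:levels} and \eqref{eq:descent}
bound the expected excess loss by $U\max\{p(y),2q(y)/(N-1)\}$.

\emph{Quadratic losses.} The set $\argmin\loss_1$ is affine, so it
contains $\psi=\phi_{\{1\}}+t\sum_{j=2}^K(\phi_{\{1,j\}}-\phi_{\{1\}})$.
The squared coefficients of $\theta(\lambda)-\psi$ sum to $p(y)$ over
singletons and to $q_0(y):=y^2/(K-1)$ over pairs, and all others vanish.
The expected excess loss is therefore at most
\[
U\max\Bigl\{p(y),\frac{2q_0(y)}{N-1}\Bigr\}
=U(K-1)\max\Bigl\{\frac{(1-t)^2}K,\frac{2t^2}{N-1}\Bigr\}.
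\]
This is smallest at $t=\sqrt{N-1}/(\sqrt{2K}+\sqrt{N-1})$, where it
equals \eqref{eq:quad}. \qed

\subsection{Proof of Theorem~\ref{thm:exact}: lower bounds}
\label{app:lower}

Scaling the losses, we take $c=1$. Fix $K,N$ and numbers $a_1,a_2>0$, and
let $n\ge4N$ tend to infinity. A parameter $\theta=(u,v)$ has a
coordinate $u_i$ for each $i\in[n]$ and a coordinate $v_e$ for each pair
$e\subset[n]$. For a set $S$, let $F(S)$ be the vector with
\[
u_i=a_1\one\{i\in S\},\qquad v_e=a_2\one\{e\subseteq S\}.
\]
Task $k$ is determined by a \emph{type} $x_k$, uniform on $[n]$. The
joint trainer returns $F(S)$, where $S$ is the set of input types, padded
to size $N$ with the smallest unused types. Thus we can take
$R^2=Na_1^2+\binom N2a_2^2$.

Let $\E'$ denote expectation given that $x_1,\dots,x_K$ are distinct, an
event whose probability tends to one. Put $X=\{x_1,\dots,x_K\}$ and
$\nu=\binom K2$. Let $\bar v(\theta)$ be the average of all the $v_e$,
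and let $\bar v_i(\theta)$ be their average over $e\ni i$. Both are
linear functionals of norm at most $(n-1)^{-1/2}$. For a merged model
$\hat\theta=(\hat u,\hat v)$ define
\[
\eta=\E'\frac1\nu\sum_{e\subseteq X}\hat v_e,\qquad
\eta_{\rm all}=\E'\,\bar v(\hat\theta),\qquad
\eta_{\rm row}=\E'\frac1K\sum_{k=1}^K\bar v_{x_k}(\hat\theta).
\]

\begin{lemma}[Blind schemes cannot single out pairs]\label{lem:pairs}
Every blind scheme satisfies
$|\eta|\le3(|\eta_{\rm all}|+|\eta_{\rm row}|)$.
\end{lemma}

\begin{proof}
Absorb $b$ into $T_1$ and regard $T_k$ as a function of the type. Let
$\delta_k$ be the average of the coordinate $v_e$ of $T_k(x)$ over all
$(x,e)$ with $x\notin e$. Let $\delta_k'$ be the average over $x\in e$.
If $e$ is a random pair and the law of $(x_1,\dots,x_K,e)$ is invariant
under permutations of $[n]$, then
\[
\E'\hat v_e=\sum_k\bigl[\delta_k
+(\delta_k'-\delta_k)\,\E'\one\{x_k\in e\}\bigr].
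\]
With $\delta=\sum_k\delta_k$ and
$\zeta=\frac1K\sum_k(\delta'_k-\delta_k)$, this gives
\[
\eta=\delta+2\zeta,\qquad
\eta_{\rm all}=\delta+\frac{2K}n\zeta,\qquad
\eta_{\rm row}=\delta+\Bigl(1+\frac{K-1}{n-1}\Bigr)\zeta .
\]
As $n\ge4K$, we have $|\zeta|\le2|\eta_{\rm row}-\eta_{\rm all}|$ and
$|\eta|\le|\eta_{\rm row}|+|\zeta|$.
\end{proof}

\begin{proof}[Proof of the lower bounds]
Let $C_i$ be the convex hull of $\{F(S):i\in S,\ |S|=N\}$ in the convex
case, and its affine hull in the quadratic case. Type $i$ has loss
$\frac12\dist(\theta,C_i)^2$. This is convex and $1$-smooth, and it is
quadratic when $C_i$ is affine. All three assumptions hold, with $J_N=0$.
For each $n$ take a blind scheme whose risk is within $1/n$ of the
infimum. By Appendix~\ref{app:upper} these risks are bounded.

\emph{Step 1: the pair coordinates vanish.} On $C_i$ we have
$\bar v=a_2\binom N2/\binom n2$ and $\bar v_i=a_2(N-1)/(n-1)$. Since
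$\E'\dist(\hat\theta,C_{x_k})^2$ is bounded, both $\eta_{\rm all}$ and
$\eta_{\rm row}$ are $O(n^{-1/2})$. By Lemma~\ref{lem:pairs},
$\eta\to0$.

\emph{Step 2: restriction and symmetrization.} For distinct types, let
$z\in\R^K\times\R^\nu$ list the coordinates of $\hat\theta$ indexed by
points and pairs of $X$, with $x_k$ relabelled as $k$. The same
restriction maps $C_{x_k}$ into $D_k$, the convex (respectively affine)
hull of $\{F(B):k\in B\subseteq[K]\}$. Therefore
\[
\frac1K\sum_k\loss_k(\hat\theta)\ge\frac12\Psi(z),
\qquad\Psi(z):=\frac1K\sum_k\dist(z,D_k)^2 .
\]
The function $\Psi$ is convex and invariant under permutations of $[K]$.
By Jensen's inequality, $\E'\Psi(z)\ge\Psi(sa_1\one,\eta\one)$ for some
$s\in\R$. Since $\sqrt\Psi$ is $1$-Lipschitz, $\eta\to0$ and the losses
are nonnegative,
\[
\liminf_{n\to\infty}\risk\ge\frac12\inf_s\Psi(sa_1\one,0)
=\frac12\inf_s\dist\bigl((sa_1\one,0),D_1\bigr)^2 .
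\]

\emph{Step 3: the distance.} The nearest point of $D_1$ is unique, so it
is invariant under the permutations that fix $1$. Write it as
$\E_BF(B)$, where the weights on the sets $B\ni1$ sum to one and are
nonnegative in the convex case. Put $y=\E_B|B|-1$ and $t=y/(K-1)$. For
distinct $j,l\ge2$ its coordinates are
\[
u_1=a_1,\qquad u_j=a_1t,\qquad v_{\{1,j\}}=a_2t,\qquad
v_{\{j,l\}}=a_2\,\E_B\tbinom{|B|-1}2\big/\tbinom{K-1}2 .
\]
In the convex case $y\in[0,K-1]$, and
$\E_B\binom{|B|-1}2\ge\beta(y)\ge0$ because $\beta$ is convex. By
\eqref{eq:p}, the squared distance is at least $a_1^2p(y)+a_2^2q(y)$. In
the affine case we discard the coordinates $v_{\{j,l\}}$ and get
$a_1^2p(y)+a_2^2q_0(y)$, whose minimum over $y\in\R$ is attained in
$[0,K-1]$.

\emph{Step 4: dividing the budget.} Let $\tilde q$ be $q$ or $q_0$
according to the case. Choose $Na_1^2=wR^2$ and
$\binom N2a_2^2=(1-w)R^2$. We have shown that
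\[
\liminf_{n\to\infty}\risk\ge
U\min_{0\le y\le K-1}\Bigl\{w\,p(y)+(1-w)\frac{2\tilde q(y)}{N-1}\Bigr\}.
\]
The expression in braces is continuous, convex in $y$ and affine in $w$.
By the minimax theorem, some $w\in[0,1]$ makes the right side equal to
$U\min_y\max\{p(y),2\tilde q(y)/(N-1)\}$. This value is positive, whereas
$\min p=\min\tilde q=0$, so $0<w<1$ as the construction requires.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
Part (b) is immediate from \eqref{eq:quad}. For (a), put $y=(K-1)t$. From
$y(y-1)/2\le\beta(y)\le y^2/2$ we get $2q(y)=K^2(t^4+O(1/K))$ uniformly
in $t\in[0,1]$. If $0<x<\infty$, then $\Ecvx/U$ tends to
$\min_t\max\{(1-t)^2,x^2t^4\}$. The minimum is at $1-t=xt^2$, that is, at
$t=2/(1+\sqrt{1+4x})$, which gives the formula. If $x=0$, take $t=1$. If
$x=\infty$, the second entry of the maximum in \eqref{eq:cvx} diverges
uniformly on $[t_0,1]$ for each $t_0>0$. So the lower limit is at least
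$(1-t_0)^2$, while $t=0$ gives $\Ecvx/U\le1$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:sharp} and
Proposition~\ref{prop:operators}}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By scaling, it suffices to treat $c=1$ and one value of $R$. Use the
coordinates and the trainer of Appendix~\ref{app:lower} with $a_2=1$ and
$a_1^2=\sqrt{(K-1)(N-1)}$, so that $R^2=\binom N2(1+2\xi)$. Let $C$ be
the convex hull of all $F(S)$ with $|S|=N$, and let $\kappa=2\nu/a_1$.
Type $i$ has loss
\[
\tfrac12\dist(\theta,C)^2-\kappa u_i ,
\]
so $J_N=-\kappa a_1=-2\nu$.

Since $u_i\le a_1+\dist(\theta,C)$, every loss is at least
$\frac14\dist(\theta,C)^2-\kappa a_1-\kappa^2$. The scheme $\hat\theta=0$
has risk at most $R^2/2$, and $C$ lies in the ball of radius $R$. Hence
schemes within $1/n$ of optimal have bounded $\E\norm{\hat\theta}^2$. For
them $\eta_{\rm all}$ and $\eta_{\rm row}$ tend to zero, and $\eta\to0$
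by Lemma~\ref{lem:pairs}.

Let $D$ be the convex hull of $\{F(B):B\subseteq[K]\}$. Restricting and
symmetrizing as in Step~2 gives, for some $s\in\R$,
\[
\E'\frac1K\sum_k\loss_k(\hat\theta)
\ge\frac12\dist\bigl((s\one,\eta\one),D\bigr)^2-\kappa s .
\]
The nearest point of $D$ is symmetric, so it equals
$(a_1\pi_1\one,\pi_2\one)$, where $\pi_1$ and $\pi_2$ are the
probabilities that a random set contains a given point and a given pair.
In particular $\pi_2\ge2\pi_1-1$. We minimize over $s$ and use
$r^2/2\ge r-\frac12$ with $r=\pi_2-\eta$:
\begin{align*}
\frac K2(s-a_1\pi_1)^2-\kappa s+\frac\nu2(\pi_2-\eta)^2
&\ge-2\nu\pi_1-\frac{\kappa^2}{2K}
+\nu\Bigl(2\pi_1-\frac32-\eta\Bigr)\\
&=J_N+\frac\nu2(1-2\xi)-\nu\eta ,
\end{align*}
where we used $\kappa^2/(2K)=\nu\xi$. The losses are bounded below
uniformly in $n$, and repeated types have vanishing probability. Thus
$\liminf(\risk-J_N)\ge\frac\nu2(1-2\xi)$, which is the claim because
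$U=(N-1)(1+2\xi)/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:operators}]
Both lower-bound proofs use the form of $\hat\theta$ only to show that
$\eta\to0$. Under $\E'$ each $x_k$ is uniform. Given $x_k$, a pair
$\{x_j,x_l\}$ with $j\ne l$ is uniform on a set of $n-1$ or
$\binom{n-1}2\ge n-1$ pairs. By the Cauchy--Schwarz inequality, the
corresponding coordinate of $T_k(\loss_k)$ has mean absolute value at
most $\sqrt{\Lambda R^2/(n-1)}$. The same holds for $b$. Therefore
$|\eta|\le(1+\Lambda K)\sqrt{\Lambda R^2/(n-1)}\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pool}}\label{app:pool}

Index the pool by $K+1,\dots,K+M$. Let $S$ be the union of $[K]$ and a
uniform $(N-K)$-subset of the pool, and let $\phi=\E_SA_S$. Then
$\E|S\cap S'|=K+(N-K)^2/M$. With $r=N/M\le1/9$, this gives
\begin{equation}\label{eq:rho}
1-\rho\ge\frac{N-K}{N-1}(1-r).
\end{equation}

\emph{Step 1: coefficients.} A given $j$-subset of the pool lies in a
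uniform $h$-subset with probability $\binom hj/\binom Mj$. So if $|I|=m$
and $|I\cap[K]|=i$, the coefficient of $f_I$ in
$\hat\theta-\phi=\sum_k\theta_k-(K-1)b-\phi$ is
$w_I=W_{m,i}/\binom M{m-i}$, where
\begin{align*}
W_{m,0}&=\tbinom Nm-K\tbinom{N-1}{m-1}-\tbinom{N-K}m,\\
W_{m,1}&=\tbinom{N-1}{m-1}-\tbinom{N-K}{m-1},\qquad
W_{m,i}=-\tbinom{N-K}{m-i}\quad(i\ge2).
\end{align*}
These vanish for $m\le1$, so $\E[\hat\theta-\phi\mid\loss_1]=0$.

\emph{Step 2: sets of size $2\le m\le N$.} Put
$\omega=\binom{N-2}{m-2}$ and $\chi=\binom K2/\binom N2$. The Bonferroni
inequalities give $|W_{m,0}|\le\binom K2\omega$ and
$|W_{m,1}|\le(K-1)\omega$. We also have
\[
\tbinom Nm=\omega\tbinom N2\big/\tbinom m2,\qquad
\omega\le r^{m-2}\tbinom{M-2}{m-2},\qquad
m-1\le\tbinom m2\le3^{m-2}.
\]
The sets with a given $i$ contribute
$\binom KiW_{m,i}^2\big/\bigl(\binom M{m-i}\binom Nm\bigr)$ to
$\binom Nm^{-1}\sum_{|I|=m}w_I^2$. For $i=0$ and $i=1$ this is at most
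\[
\chi\,\frac{\binom K2}{\binom M2}\tbinom m2^2r^{m-2}
\le\chi\frac{K^2}{M^2}
\qquad\text{and}\qquad
\chi\,\frac{2(K-1)}M(m-1)\tbinom m2r^{m-2}\le\chi\frac{2K}M ,
\]
respectively. For $i\ge2$ use $\binom Ki\le\binom K2\binom{K-2}{i-2}$ and
$\binom{N-K}{m-i}\le r^{m-i}\binom M{m-i}$. The total over $i\ge2$ is at
most
\[
\chi\,\tbinom m2\,\frac1\omega
\sum_{i\ge2}\tbinom{K-2}{i-2}\tbinom{N-K}{m-i}r^{m-i}.
\]
The sum is the elementary symmetric polynomial of degree $m-2$ in $K-2$
ones and $N-K$ copies of $r$. The mean of these numbers is at most
$K/N+r<1/3$. By Maclaurin's inequality the sum is at most
$\omega3^{-(m-2)}$, so the total is at most $\chi$.

\emph{Step 3: conclusion.} By \eqref{eq:levels},
$\E\norm{\hat\theta-\phi}^2\le R^2\chi(1+K/M)^2$. Lemma~\ref{lem:compare}
and \eqref{eq:rho} give the stated bound, and its leading fraction is at
most $(46/45)^2\cdot\frac98<1.2$. Sampling the subsets adds to
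$\hat\theta$ an error that has mean zero given the tasks and the pool.
Its second moment is at most $(K+(K-1)^2)R^2/\ell\le K^2R^2/\ell$. By
smoothness, the expected loss rises by at most $c/2$ times this. \qed

\subsection{Proof of Proposition~\ref{prop:penalty}}\label{app:penalty}

The risk is convex in $(T_1,\dots,T_K)$ and invariant under their
permutations, so we may take all $T_k$ equal to one map $T$. Moving its
mean into $b$, we may also take $\E T=0$. Put $\vartheta=b+T(\loss_1)$
and $G=(K-1)\bar H$. The other $K-1$ vectors are centred and independent
of $\loss_1$ and of one another. Expanding the quadratic $\loss_1$ at
$\vartheta$ gives
\[
\risk=\E\bigl[\loss_1(\vartheta)
+\tfrac12(\vartheta-b)^\top G(\vartheta-b)\bigr]
\ge V(b):=\E\min_\theta\bigl[\loss_1(\theta)
+\tfrac12(\theta-b)^\top G(\theta-b)\bigr].
\]
The function $V$ is quadratic, with gradient $G(b-\E\theta_1(b))$ and
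Hessian $\E[G(H_1+G)^{-1}H_1]$. The matrix inside this expectation equals
$G-G(H_1+G)^{-1}G\succeq0$ and has the same kernel as $H_1$. Since
$\bar H\succ0$, the Hessian of $V$ is positive definite. So $V$ has a
unique critical point $b^\star$, its minimizer, and
$b^\star=\E\theta_1(b^\star)$. The map $T=\theta_1(b^\star)-b^\star$ is
then centred, and its risk is $V(b^\star)$. \qed

\subsection{Computations for the examples}\label{app:examples}

\emph{Example~\ref{ex:hinge}.} Average a scheme over permutations of the
$K$ slots and over simultaneous permutations of indices and coordinates.
By convexity this does not increase the risk. It leaves
$\hat\theta[j]=\alpha_0+\alpha_1n_j$, where $n_j$ counts the tasks with
index $j$. A task's index is unshared with probability
$(1-1/d)^{K-1}\ge\frac12$. The expected number of $j$ with $n_j=2$ is
$\binom K2d^{-1}(1-1/d)^{K-2}\ge K(K-1)/(8N)$.

If $\alpha_0+\alpha_1\le\frac78$, the first term of the loss has mean at
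least $\frac1{128}$. If $\alpha_0+\alpha_1K/d\ge\frac58$, the third term
is at least $d/64$. If neither holds, then $\alpha_1>\frac14$ and
$\alpha_0+2\alpha_1>\frac98$, so the second term has mean at least
$K(K-1)/(512N)$.

\medskip\noindent
\emph{Example~\ref{ex:iso}.} Let $e_0,\dots,e_n$ be the standard basis.
The scheme $b=0$, $T=\epsilon e_i$ has risk $(K-1)/(4n)$, and projecting
it onto the range of $\bar H$ changes no loss. The optimal scheme is at
least as good.

Put $z_k=e_0+e_{i_k}$. An isotropic penalty around a base point $b$,
followed by a fixed weight, gives
$T_k=\alpha_k(\epsilon_k-\ip{z_k}b)z_k$ for constants $\alpha_k$. The
residual of task $k$ is
$\sum_j\alpha_j\ip{z_k}{z_j}\epsilon_j-\epsilon_k$ plus a term that does
not involve the signs. Since $\ip{z_k}{z_k}=2$ and $\ip{z_k}{z_j}\ge1$,
its mean square is at least $(2\alpha_k-1)^2+\sum_{j\ne k}\alpha_j^2$.
Averaging over $k$,
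\[
4\risk\ge\min_\alpha\bigl\{(2\alpha-1)^2+(K-1)\alpha^2\bigr\}
=\frac{K-1}{K+3}.
\]

\end{document}
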